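\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Gen}{\mathbf{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\Vert #1\Vert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Sample Complexity of Generative Priors with Sparse Latent Space:\\ A Proof by Sign Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider compressed sensing with a piecewise-linear generator whose latent vector is sparse. Killedar, Pokala and Seelamantula showed that $\mathcal{O}(sd\log\frac{kht}{s})$ Gaussian measurements suffice for recovery, where $k$ and $s$ are the latent dimension and sparsity, $d$ and $h$ are the depth and width, and $t$ is the number of pieces in the activation. We give a short, self-contained proof that uses no subspace embedding, no $\epsilon$-net and no set-restricted eigenvalue condition. Each measurement is compared in magnitude with an independent copy of itself. The comparisons form one more layer of the network, so they have few possible outcomes, and by symmetry they behave like fair coin tosses. These two facts prevent the sensing matrix from shrinking any residual by more than a factor of two. The recovery guarantee follows with explicit constants.
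\end{abstract}

\section{Introduction}
Compressed sensing (CS) seeks a signal $\bs{x}\in\R^n$ given only the measurements
\begin{equation}
\bs{y}=\A\bs{x},\qquad \A\in\R^{m\times n},\quad m\ll n.
\end{equation}
Since the system is underdetermined, a prior on $\bs{x}$ is needed. A generative prior asks that $\bs{x}$ be close to an output of a neural network $\Gen:\R^k\to\R^n$ \citep{Bora}. In the sparsity-driven latent space sampling (SDLSS) framework of \citet{KPS}, the input of the network is also required to be $s$-sparse. The reconstruction is $\Gen(\hat{\bs{z}})$, where
\begin{equation}\label{eq:decoder}
\Vert\hat{\bs{z}}\Vert_0\le s
\quad\text{and}\quad
\norm{\bs{y}-\A\Gen(\hat{\bs{z}})}\le\inf_{\Vert\bs{z}\Vert_0\le s}\norm{\bs{y}-\A\Gen(\bs{z})}+\epsilon .
\end{equation}
Their main theorem states that, for Gaussian $\A$ with enough rows, the reconstruction error is with high probability at most a constant times the representation error, plus $2\epsilon$. In this paper, we give a simpler proof of that theorem.

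\section{Prior Art}
\citet{Bora} treated two-piece activations without latent sparsity. Their argument has four steps.
\begin{enumerate}
\item[(i)] Count the linear regions of the network, layer by layer.
\item[(ii)] Invoke the Gaussian subspace embedding theorem. Its usual proof combines two-sided concentration, a volumetric net of the sphere, and an extension from the net to the sphere.
\item[(iii)] Take a union bound over pairs of regions to obtain the set-restricted eigenvalue condition (S-REC), that is, $\norm{\A(\bs{x}_1-\bs{x}_2)}\ge\gamma\norm{\bs{x}_1-\bs{x}_2}$ for all $\bs{x}_1,\bs{x}_2$ in the range.
\item[(iv)] Convert S-REC into a recovery guarantee, using an upper tail bound for one fixed vector.
\end{enumerate}
\citet{GM} counted regions for $t$-piece activations, and \citet{KPS} included the choice of latent support in step (i), relying on \citet{Bora} for the rest. The recent treatment of piecewise-linear networks by \citet[Section~2]{SPY} sharpens the count and keeps the same route, quoting \citet[Theorem~4.6.1]{Vershynin} for step (ii).

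The small-ball method offers another way to bound a random matrix from below \citep{KM,LM}. The argument closest to ours is that of \citet[Lemma~2.3 and Corollary~2.5]{LM}. On each subspace, they count the measurements that exceed a fixed threshold, and control that count with the bounded differences inequality and the entropy bound for Vapnik--Chervonenkis classes. In a related direction, \citet{Jalal} established S-REC for ReLU generators and heavy-tailed measurements.

\subsection{Motivation and Contribution}
The standard proof discretizes the range twice, first into linear regions and then into nets. We show that the first discretization is enough. The observation is that deciding which of two measurements is larger in magnitude requires only the signs of two linear functions:
\begin{equation}\label{eq:key}
\sgn\big(|\ip{\bs{b}}{\bs{v}}|-|\ip{\bs{a}}{\bs{v}}|\big)
=\sgn\ip{\bs{b}-\bs{a}}{\bs{v}}\cdot\sgn\ip{\bs{b}+\bs{a}}{\bs{v}} .
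\end{equation}
Unlike a comparison with a threshold, this does not involve $\norm{\bs{v}}$, so it can be counted as one more layer of the network. It also changes sign when $\bs{a}$ and $\bs{b}$ are exchanged, so no uniform law of large numbers is needed. We keep step (i) and replace steps (ii) and (iii) by two short estimates of a single expectation. Working with the residuals $\Gen(\bs{z})-\bs{x}$ reduces step (iv) to the tail bound and one line.

The tools are classical. The recurrence in Lemma~\ref{lem:affine} is the usual one for hyperplane arrangements \citep[Section~6.1]{Matousek}. Counting layer by layer appears in \citet{BMM} and \citet{Bora}. Exchanging a sample with an independent copy is the symmetrization of \citet{VC}, and our statistic is that of the paired sign test. Working with residuals is customary in sketched least squares, which goes back to \citet{Sarlos}. Our contribution is to connect these through \eqref{eq:key}. No result from these works is assumed in the proofs.

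\section{Signal Model}
Throughout, $1\le s\le k$, logarithms are natural, and $\sgn 0=0$.

\subsection{Generator with Sparse Input}
The generator $\Gen$ has $d\ge1$ layers with at most $h$ nodes each. A node applies an activation to an affine function of the outputs of the preceding layer. Each activation has at most $t-1$ breakpoints and is affine on each of the open intervals into which they divide $\R$. The weights and biases are arbitrary, and the last layer may be followed by any affine map. We assume $ht\ge2$; the trivial case $h=t=1$ is covered at the end of Appendix~\ref{app:thm}. For a signal $\bs{x}$, the set of residuals is
\begin{equation}
\cT_{\bs{x}}=\{\Gen(\bs{z})-\bs{x}:\ \bs{z}\in\R^k,\ \Vert\bs{z}\Vert_0\le s\}.
\end{equation}

\subsection{Sign Patterns}
\begin{definition}
The sign patterns of real functions $f_1,\dots,f_N$ on a set are the distinct vectors $(\sgn f_1(\bs{v}),\dots,\sgn f_N(\bs{v}))$ obtained as $\bs{v}$ ranges over that set. For $\cT\subseteq\R^n$, we write $\Pi(\cT,N)$ for the largest number of sign patterns that $N$ linear functions can have on $\cT$.
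\end{definition}

\section{Sample Complexity Results}
We state three lemmas and then the recovery guarantee. All proofs are given in the appendix. The first lemma is the only geometric fact that we need.

\begin{lemma}\label{lem:affine}
For every $\lambda\ge1$, any $N$ affine functions on $\R^s$ have at most $\lambda^s e^{2N/\lambda}$ sign patterns.
\end{lemma}

Applying Lemma~\ref{lem:affine} once to each layer, and once more to $2m$ linear functions of the residual, gives the following count.

\begin{lemma}\label{lem:network}
Let $K=\binom{k}{s}\,\big(e^2(ht)^s\big)^d\,400^s$. Then $\Pi(\cT_{\bs{x}},2m)\le Ke^{m/100}$ for every $\bs{x}\in\R^n$.
\end{lemma}

The next lemma is the sign test. It turns a count of sign patterns directly into a lower bound for $\A$, and it requires no structure of the set.

\begin{lemma}\label{lem:sign}
Let $\A\in\R^{m\times n}$ have i.i.d.\ $\mathcal{N}(0,\frac1m)$ entries. For every nonempty $\cT\subseteq\R^n$,
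\begin{equation}\label{eq:sign}
\Prob\left\{\exists\,\bs{v}\in\cT:\ \norm{\A\bs{v}}<\tfrac12\norm{\bs{v}}\right\}\le\Pi(\cT,2m)\,e^{-m/50}.
\end{equation}
\end{lemma}

Lemmas~\ref{lem:network} and~\ref{lem:sign} show that a residual with small measurements is itself small. This yields the main theorem of \citet{KPS}.

\begin{theorem}\label{thm:main}
Let $\Gen:\R^k\to\R^n$ be a generator with $d$ layers, at most $h$ nodes per layer and $t$-piece activations. Let $\A\in\R^{m\times n}$ have i.i.d.\ $\mathcal{N}(0,\frac1m)$ entries, where
\begin{equation}\label{eq:m}
m\ge200\left(s\log\frac ks+16\,sd\log(ht)\right).
\end{equation}
In particular, $m\ge3200\,sd\log\frac{kht}{s}$ suffices. Fix any $\bs{x}\in\R^n$ and let $\bs{y}=\A\bs{x}$. With probability at least $1-e^{-m/200}$, for all $\epsilon\ge0$ and all $\hat{\bs{z}}$ satisfying \eqref{eq:decoder},
\begin{equation}\label{eq:main}
\norm{\Gen(\hat{\bs{z}})-\bs{x}}\le3\inf_{\Vert\bs{z}\Vert_0\le s}\norm{\Gen(\bs{z})-\bs{x}}+2\epsilon .
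\end{equation}
\end{theorem}

The original statement has an unspecified constant in place of $3$, and it lists S-REC among its hypotheses, which we do not need. In \eqref{eq:m}, the term $s\log\frac ks$ is not multiplied by $d$, simply because the support is chosen only once. The numerical constants have not been optimized.

S-REC with $\gamma=\frac12$ is a by-product, with the same order of measurements. Indeed, $(\bs{z},\bs{z}')\mapsto\Gen(\bs{z})-\Gen(\bs{z}')$ is a generator with parameters $2k,2s,2h$ in place of $k,s,h$, and Lemmas~\ref{lem:network} and~\ref{lem:sign} apply to it with $\bs{x}=\bs{0}$. The sign test does not give $\gamma$ close to $1$, as Lemma~4 of \citet{KPS} does, but the theorem does not require this.

\section{Conclusions}
We proved the SDLSS recovery guarantee by treating paired comparisons of measurements as an extra layer of the generator. One elementary count then handles both the network and the sensing matrix, and the subspace embedding theorem is no longer needed. The lower bound on $\A$ uses only the independence of its rows and a bound on the densities of their one-dimensional marginals. Gaussian tails enter once, for a single fixed vector.

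\appendix

\section{Proof of Lemma~\ref{lem:affine}}
\begin{proof}
Let $p(N,s)$ be the largest possible number of patterns, so that $p(0,s)=p(N,0)=1$. Let $N,s\ge1$. The patterns of the first $N-1$ functions partition $\R^s$ into convex sets. If the last function is constant, it splits none of them. Otherwise, its zero set is a hyperplane $H$, and it splits only the sets that meet $H$, each into at most three parts. Restricting the first $N-1$ functions to $H$ shows that at most $p(N-1,s-1)$ sets meet $H$. Hence
\[
p(N,s)\le p(N-1,s)+2\,p(N-1,s-1).
\]
Induction on $N$ gives $p(N,s)\le\lambda^s(1+2/\lambda)^N\le\lambda^se^{2N/\lambda}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:network}}
\begin{proof}
The $s$-sparse vectors form a union of $\binom ks$ coordinate subspaces. Fix one and identify it with $\R^s$. We partition it layer by layer, starting from the whole subspace.

Suppose that the input to a layer agrees with an affine function of $\bs{z}$ on some part. There, the differences between the pre-activations of the nodes and their breakpoints agree with at most $ht$ affine functions. Subdivide the part according to their sign pattern. By Lemma~\ref{lem:affine} with $\lambda=ht$, this produces at most $e^2(ht)^s$ new parts. On each new part, every pre-activation stays in one open interval of linearity or at one breakpoint, so the output of the layer again agrees with an affine function of $\bs{z}$.

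After $d$ layers there are at most $(e^2(ht)^s)^d$ parts, and $\Gen(\bs{z})-\bs{x}$ agrees with an affine function on each. By Lemma~\ref{lem:affine} with $\lambda=400$, any $2m$ linear functions of $\Gen(\bs{z})-\bs{x}$ have at most $400^se^{m/100}$ sign patterns on one part. Summing over the parts and the supports proves the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:sign}}
\begin{proof}
Let $\mathcal{B}$ be the event in \eqref{eq:sign}. Passing to a countable dense subset of $\cT$ leaves $\mathcal{B}$ unchanged and does not increase $\Pi$, so measurability causes no difficulty. Let $\bs{a}_1,\dots,\bs{a}_m$ be the rows of $\sqrt m\,\A$, which are standard Gaussian vectors, and let $\bs{b}_1,\dots,\bs{b}_m$ be independent copies. Define
\[
D_i(\bs{v})=\sgn\big(|\ip{\bs{b}_i}{\bs{v}}|-|\ip{\bs{a}_i}{\bs{v}}|\big),
\qquad
Z=\max_{\bs{v}\in\cT}\,\exp\Big(\frac15\sum_{i=1}^mD_i(\bs{v})\Big).
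\]

\emph{Upper bound on $\E Z$.} By \eqref{eq:key}, which is the factorization of a difference of squares, the set $\mathcal{D}=\{(D_i(\bs{v}))_{i=1}^m:\bs{v}\in\cT\}$ has at most $\Pi(\cT,2m)$ elements. Exchanging $\bs{a}_i$ with $\bs{b}_i$ preserves the joint distribution and negates $D_i(\bs{v})$ for every $\bs{v}$. Thus, if $\xi_1,\dots,\xi_m$ are independent fair signs, independent of the vectors, then
\begin{equation}\label{eq:upper}
\E Z=\E\max_{D\in\mathcal{D}}\exp\Big(\frac15\sum_{i=1}^m\xi_iD_i\Big)
\le\E\sum_{D\in\mathcal{D}}\prod_{i=1}^m\cosh\frac{D_i}{5}
\le\Pi(\cT,2m)\,e^{m/50}.
\end{equation}
Here we bounded the maximum by the sum, averaged over the signs, and used $\cosh u\le e^{u^2/2}$.

\emph{Lower bound on $\E Z$.} Fix $\A$ for which $\mathcal{B}$ occurs, and fix $\bs{v}\in\cT$ with $\norm{\A\bs{v}}<\frac12\norm{\bs{v}}$. Put $\tau_i=|\ip{\bs{a}_i}{\bs{v}}|/\norm{\bs{v}}$. Then $\sum_i\tau_i^2<m/4$, so $\sum_i\tau_i<m/2$ by the Cauchy--Schwarz inequality. Each $\ip{\bs{b}_i}{\bs{v}}/\norm{\bs{v}}$ is distributed as a standard normal variable $g$, whose density is at most $1/\sqrt{2\pi}<\frac25$. Averaging over the $\bs{b}_i$ alone gives
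\[
\E_{\bs{b}}\sum_{i=1}^mD_i(\bs{v})=\sum_{i=1}^m\big(1-2\,\Prob\{|g|\le\tau_i\}\big)
\ge m-\frac85\sum_{i=1}^m\tau_i\ge\frac m5 .
\]
By Jensen's inequality, $\E_{\bs{b}}Z\ge e^{m/25}$ whenever $\mathcal{B}$ occurs. Hence $\E Z\ge\Prob(\mathcal{B})\,e^{m/25}$, and comparison with \eqref{eq:upper} gives \eqref{eq:sign}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}
\begin{proof}
Let $\bs{v}^*$ be a vector of least norm in the closure of $\cT_{\bs{x}}$, fixed before $\A$ is drawn. Its norm is the infimum in \eqref{eq:main}. Since $\E e^{g^2/4}=\sqrt2$ for a standard normal $g$, Markov's inequality gives
\[
\Prob\left\{\norm{\A\bs{v}^*}>\tfrac32\norm{\bs{v}^*}\right\}
\le\Prob\{\chi_m^2>9m/4\}\le2^{m/2}e^{-9m/16}\le e^{-m/5}.
\]
By Lemmas~\ref{lem:network} and~\ref{lem:sign}, except with probability at most $Ke^{-m/100}$, we have $\norm{\bs{v}}\le2\norm{\A\bs{v}}$ for all $\bs{v}\in\cT_{\bs{x}}$.

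Let $\hat{\bs{v}}=\Gen(\hat{\bs{z}})-\bs{x}$. Condition \eqref{eq:decoder} says that $\hat{\bs{v}}\in\cT_{\bs{x}}$ and that $\norm{\A\hat{\bs{v}}}\le\norm{\A\bs{v}}+\epsilon$ for every $\bs{v}$ in $\cT_{\bs{x}}$, hence also in its closure. Outside the two exceptional events,
\[
\norm{\hat{\bs{v}}}\le2\norm{\A\hat{\bs{v}}}\le2\norm{\A\bs{v}^*}+2\epsilon\le3\norm{\bs{v}^*}+2\epsilon,
\]
which is \eqref{eq:main}. The probability of failure is at most $2Ke^{-m/100}$. This is at most $e^{-m/200}$, because $\binom ks\le(ek/s)^s$, $\log(400e)<7$ and $15\log(ht)>10$ give
\[
\log(2K)\le s\log\frac ks+sd\log(ht)+7s+2d+1
\le s\log\frac ks+16\,sd\log(ht)\le\frac m{200}. \qedhere
\]
\end{proof}

If $h=t=1$, then $\cT_{\bs{x}}$ lies in a line. Lemma~\ref{lem:affine} then permits $K=400$, and the same proof gives \eqref{eq:main} with probability at least $1-800e^{-m/100}$ for every $m$.

\begin{thebibliography}{12}

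\bibitem[Bartlett et~al.(1998)]{BMM}
P.~L. Bartlett, V.~Maiorov, and R.~Meir.
Almost linear VC-dimension bounds for piecewise polynomial networks.
\emph{Neural Computation}, 10(8):2159--2173, 1998.

\bibitem[Bora et~al.(2017)]{Bora}
A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis.
Compressed sensing using generative models.
In \emph{International Conference on Machine Learning}, pages 537--546, 2017.

\bibitem[Gajjar and Musco(2021)]{GM}
A.~Gajjar and C.~Musco.
Subspace embeddings under nonlinear transformations.
In \emph{Algorithmic Learning Theory}, pages 656--672, 2021.

\bibitem[Jalal et~al.(2020)]{Jalal}
A.~Jalal, L.~Liu, A.~G. Dimakis, and C.~Caramanis.
Robust compressed sensing using generative models.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Killedar et~al.(2021)]{KPS}
V.~Killedar, P.~K. Pokala, and C.~S. Seelamantula.
Learning generative prior with latent space sparsity constraints.
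arXiv:2105.11956, 2021.

\bibitem[Koltchinskii and Mendelson(2015)]{KM}
V.~Koltchinskii and S.~Mendelson.
Bounding the smallest singular value of a random matrix without concentration.
\emph{International Mathematics Research Notices}, 2015(23):12991--13008, 2015.

\bibitem[Lecu\'e and Mendelson(2017)]{LM}
G.~Lecu\'e and S.~Mendelson.
Sparse recovery under weak moment assumptions.
\emph{Journal of the European Mathematical Society}, 19(3):881--904, 2017. Numbering as in arXiv:1401.2188.

\bibitem[Matou\v{s}ek(2002)]{Matousek}
J.~Matou\v{s}ek.
\emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem[Sarl\'os(2006)]{Sarlos}
T.~Sarl\'os.
Improved approximation algorithms for large matrices via random projections.
In \emph{IEEE Symposium on Foundations of Computer Science}, pages 143--152, 2006.

\bibitem[Scott et~al.(2026)]{SPY}
M.~S. Scott, Y.~Plan, and \"O.~Y{\i}lmaz.
Exact signal recovery from generative priors with sigmoid output activation.
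arXiv:2611.05626, 2026.

\bibitem[Vapnik and Chervonenkis(1971)]{VC}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and its Applications}, 16(2):264--280, 1971.

\bibitem[Vershynin(2018)]{Vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
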